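\documentclass[leqno,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tto}{\rightrightarrows}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\clm}{clm}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\subreg}{subreg}
\DeclareMathOperator{\rad}{rad}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Strong Metric Subregularity under Perturbations\\ beyond the Calmness Threshold}
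\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By a theorem of Cibulka, Dontchev and Kruger, strong metric subregularity of a set-valued mapping survives the addition of a function whose calmness constant is below the reciprocal of the subregularity modulus. This threshold is known to be exact for arbitrary calm perturbations. We show that in infinite dimensions it can be exceeded, by an arbitrarily large factor, when the perturbation has a differentiable part. We prove a perturbation theorem in Banach spaces which treats separately the norm of the derivative, its essential norm and the calmness constant of the remainder. In Hilbert spaces, and from $\ell_p$ to $\ell_q$ with $1<p\le q<\infty$, we find the best possible bound on the perturbed modulus for every mapping and all values of the three constants. This gives an exact formula for the radius of strong subregularity under linear or smooth perturbations. Exact formulas are also obtained for compact perturbations in all Banach spaces and for linear perturbations with values in a dual space, and the pairs of spaces in which the classical threshold is exact for linear perturbations are characterized. For maximal monotone mappings, the linear radius is shown to be at most $1+\sqrt2$ times the classical threshold, and this constant is sharp. As applications, we treat superposition operators in $L^2$ and compute the radii of metric regularity and strong regularity under linear perturbations in Hilbert spaces.
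\end{abstract}

\section{Introduction}

Let $T$ be a bounded linear operator between Banach spaces with $s=\inf_{\|x\|=1}\|Tx\|>0$. The number $s$ has two meanings. It is the reciprocal of the best constant in the estimate of a solution of $Tx=y$ by the data, and it is the distance from $T$ to the operators which are not bounded below. The nonlinear counterpart of being bounded below is \emph{strong metric subregularity}. In finite dimensions the two meanings still agree for this property. In infinite dimensions they do not, and the subject of this paper is how large a perturbation can then be.

We begin with notation. Throughout, $X$ and $Y$ are nonzero real Banach spaces, $\cL(X,Y)$ is the space of bounded linear operators, and the \emph{essential norm} $\|A\|_e$ is the distance from $A\in\cL(X,Y)$ to the compact operators. Weak convergence is denoted by $\wto$. We write $t_+=\max\{t,0\}$ and agree that $\inf\emptyset=+\infty$, $0/0=0$, $1/(+\infty)=0$ and $t/0=+\infty$ for $t>0$. After a translation, the reference point in the graph of a mapping $G:X\tto Y$ is always $(0,0)$, and all perturbing functions vanish at $0$. Regularity properties are understood at $0$ for $0$.

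The mapping $G$ is \emph{strongly (metrically) subregular} when, for some $\kappa\ge0$,
\[
\|x\|\le\kappa\, d(0,G(x))\quad\text{for all $x$ near }0 .
\]
The infimum of such $\kappa$ is the modulus $\subreg G$. It is convenient to work with its reciprocal, the steepest displacement rate of Uderzo \cite{U},
\[
\sigma(G)=\liminf_{x\to0,\ x\ne0}\frac{d(0,G(x))}{\|x\|}=\frac1{\subreg G}.
\]
Thus $G$ is strongly subregular exactly when $\sigma(G)>0$. The calmness modulus of $h:X\to Y$ is $\clm h=\limsup_{x\to0,\,x\neq0}\|h(x)\|/\|x\|$. In this notation the perturbation theorem of Cibulka, Dontchev and Kruger \cite[Theorem 2.1]{CDK} gives the following.

\begin{theorem}\label{old}
Let $G:X\tto Y$ and $h:X\to Y$ satisfy $\clm h\le c<\sigma(G)$. Then $G+h$ is strongly subregular and $\subreg(G+h)\le1/(\sigma(G)-c)$.
\end{theorem}

The result is proved in \cite{CDK} in metric spaces. Earlier versions are in \cite{D95,DR04,U}. Its sharpness is measured by radius theorems, a line of research started by Dontchev, Lewis and Rockafellar \cite{DLR}. Define the \emph{linear radius}
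\[
\rad G=\inf\{\|A\|\mid A\in\cL(X,Y),\ G+A\text{ is not strongly subregular}\}.
\]
By Theorem~\ref{old}, $\rad G\ge\sigma(G)$, and the radius is the same if $A$ is replaced by a function Fr\'echet differentiable at $0$, measured by the norm of its derivative. Dontchev and Rockafellar \cite{DR04} proved that $\rad G=\sigma(G)$ in finite dimensions. Gfrerer and Kruger \cite{GK1} showed that, in all Banach spaces, $\sigma(G)$ is the exact radius for calm, firmly calm and firmly calm semismooth$^*$ perturbations. So the threshold in Theorem~\ref{old} cannot be raised using the calmness constant alone. For linear perturbations in infinite dimensions they record only the inequality $\rad G\ge\sigma(G)$.

The situation for metric regularity is similar. The radius for Lipschitz perturbations in Asplund spaces is the reciprocal of the modulus \cite{GK2}. The linear radius has this value in special cases \cite{DLR,M04}, but Ioffe showed that it can be larger, see \cite[Theorem 5.61]{I}. We are not aware of an earlier formula for the linear radius of either property that is valid for general mappings between Hilbert spaces.

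In this paper we extend Theorem~\ref{old} to perturbations $f+h$, where $\clm h\le c$ and $f$ is controlled by two constants $\mu\ge\nu$. The model case is a differentiable $f$ with $\|Df(0)\|\le\mu$ and $\|Df(0)\|_e\le\nu$. From these data Theorem~\ref{old} yields the margin $\sigma(G)-\mu-c$. We replace $\sigma(G)-\mu$ by quantities which are never smaller, and which can be positive when both $\mu$ and $\nu$ are arbitrarily large multiples of $\sigma(G)$. The results need the linear structure of $X$, and by \cite{DR04} no gain is possible when both spaces are finite-dimensional.

Section~\ref{two} gives the perturbation theorem in Banach spaces. Section~\ref{exact} contains the main result, Theorem~\ref{main}, which determines the best bound for each mapping in Hilbert and $\ell_p$ spaces, together with the formula for $\rad G$. Section~\ref{banach} gives exact results in other Banach spaces and decides when $\rad G=\sigma(G)$ for all $G$. In Section~\ref{monotone} we prove the sharp inequality $\rad G\le(1+\sqrt2)\sigma(G)$ for maximal monotone mappings. Section~\ref{appl} presents applications.

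\section{Perturbations with two calmness constants}\label{two}

For a bounded sequence $\bu=\{u_k\}$ in a Banach space let
\[
|\bu|=\limsup_{k}\|u_k\|,\qquad
\omega(\bu)=\sup_{\|x^*\|\le1}\limsup_k|\la x^*,u_k\ra| .
\]
Let $\chi(\bu)$ be the Hausdorff measure of noncompactness of the set of its terms, that is, the infimum of $r>0$ such that this set is covered by finitely many balls of radius $r$ with arbitrary centers. All three quantities are seminorms, and both $\omega$ and $\chi$ are majorized by $|\cdot|$. For $A\in\cL(X,Y)$ we have
\begin{equation}\label{op}
\omega(A\bu)\le\|A\|\,\omega(\bu),\qquad \chi(A\bu)\le\|A\|_e\,\chi(\bu).
\end{equation}
The second inequality holds because $\chi(A\bu)\le\|A-K\|\chi(\bu)+\chi(K\bu)$ and $\chi(K\bu)=0$ for compact $K$.

For $G:X\tto Y$, denote by $\cT(G)$ the set of pairs $(\bu,\bv)$ of bounded sequences such that, for some positive \emph{scales} $t_k\to0$,
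\[
\|u_k\|=1\quad\text{and}\quad t_kv_k\in G(t_ku_k)\quad\text{for all }k.
\]
This set is closed under passing to subsequences. By the definition of $\sigma$,
\begin{equation}\label{seq}
\sigma(G)=\inf\{|\bv|\mid(\bu,\bv)\in\cT(G)\},
\end{equation}
and the infimum is attained when it is finite. If $\clm f<+\infty$, then $\cT(G+f)$ consists of the pairs $(\bu,\bv+\bw)$, where $(\bu,\bv)\in\cT(G)$ has scales $t_k$ and $w_k=f(t_ku_k)/t_k$.

\begin{definition}
Let $0\le\nu\le\mu$. A function $f:X\to Y$ is \emph{$(\mu,\nu)$-calm} when $\clm f\le\mu$ and
\[
\omega(\bw)\le\mu\,\omega(\bu),\qquad\chi(\bw)\le\nu\,\chi(\bu)\qquad\text{for all }(\bu,\bw)\in\cT(f).
\]
\end{definition}

If $f$ is Fr\'echet differentiable at $0$, then $w_k-Df(0)u_k\to0$. Hence, by \eqref{op}, $f$ is $(\mu,\nu)$-calm whenever $\|Df(0)\|\le\mu$ and $\|Df(0)\|_e\le\nu$. Differentiability is not necessary. For instance, the positive part map in $\ell_2$ is $(1,1)$-calm, since it is positively homogeneous, nonexpansive and weakly sequentially continuous.

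\begin{theorem}\label{general}
Let $G:X\tto Y$, $0\le\nu\le\mu$, and
\[
\Theta=\inf_{(\bu,\bv)\in\cT(G)}\max\big\{|\bv|-\mu,\ \ \omega(\bv)-\mu\,\omega(\bu),\ \ \chi(\bv)-\nu\,\chi(\bu)\big\}.
\]
If $f$ is $(\mu,\nu)$-calm and $\clm h\le c<\Theta$, then $G+f+h$ is strongly subregular and
\[
\subreg(G+f+h)\le\frac1{\Theta-c}.
\]
\end{theorem}

\begin{proof}
Let $(\bu,\bz)\in\cT(G+f)$. Write $\bz=\bv+\bw$ with $(\bu,\bv)\in\cT(G)$ and $(\bu,\bw)\in\cT(f)$. The triangle inequality for the three seminorms gives
\begin{equation}\label{three}
|\bz|\ge|\bv|-\mu,\qquad\omega(\bz)\ge\omega(\bv)-\mu\,\omega(\bu),\qquad\chi(\bz)\ge\chi(\bv)-\nu\,\chi(\bu).
\end{equation}
Thus $|\bz|\ge\Theta$, and $\sigma(G+f)\ge\Theta$ by \eqref{seq}. Now apply Theorem~\ref{old} to $G+f$.
\end{proof}

Always $\Theta\ge\sigma(G)-\mu$, and the case $\mu=\nu=0$ is Theorem~\ref{old}. Measuring a perturbation by its effect on $\chi$ is a classical idea in Fredholm theory and nonlinear spectral theory, see \cite{AKPRS,FMV}. It differs from the use of $\chi$ in \cite[Section 3]{CDK}, where a set of approximating operators is measured and the resulting term reduces the margin.

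The dependence on $c$ is exact, by the following variant of the calm radius theorem in \cite{GK1}. We include the short argument.

\begin{proposition}\label{calm}
For every $F:X\tto Y$ and $c\ge0$,
\[
\inf\{\sigma(F+h)\mid\clm h\le c\}=(\sigma(F)-c)_+ .
\]
\end{proposition}

\begin{proof}
Theorem~\ref{old} gives ``$\ge$''. Let $\sigma(F)<+\infty$, and take $(\bu,\bv)\in\cT(F)$ with $|\bv|=\sigma(F)$ and strictly decreasing scales. Let $w_k$ be the multiple of $v_k$ with $\|w_k\|\le c$ and $\|v_k+w_k\|=(\|v_k\|-c)_+$. Define $\psi:[0,\infty)\to Y$ by $\psi(0)=0$ and $\psi(t_k)=t_kw_k$, with $\psi$ affine on each $[t_{k+1},t_k]$ and constant on $[t_1,\infty)$. Then $\|\psi(t)\|\le ct$. Hence $h(x)=\psi(\|x\|)$ satisfies $\clm h\le c$ and $\sigma(F+h)\le|\bv+\bw|=(\sigma(F)-c)_+$.
\end{proof}

\section{The exact bound in Hilbert and $\ell_p$ spaces}\label{exact}

In this section we assume that
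\begin{equation}\label{H}
X=\ell_p(I),\qquad Y=\ell_q(J),\qquad 1<p\le q<\infty,
\end{equation}
with arbitrary index sets $I$ and $J$. The case $p=q=2$ covers all pairs of Hilbert spaces. The coordinate projection onto a set $S$ of indices is denoted by $P_S$.

Call a sequence $\bu$ in $\ell_p(I)$ \emph{settled} if $u_k\wto u$ and $\|u_k-u\|\to a$ for some $u$ and $a$. Every bounded sequence has a settled subsequence. For a settled sequence,
\[
\lim_k\|u_k-x\|^p=\|u-x\|^p+a^p\quad\text{for every }x.
\]
This well-known identity is clear when $u-x$ has finite support, and follows in general by approximation. It shows that a ball containing a subsequence has radius at least $a$. Therefore
\begin{equation}\label{split}
\omega(\bu)=\|u\|,\qquad\chi(\bu)=a,\qquad|\bu|^p=\omega(\bu)^p+\chi(\bu)^p .
\end{equation}
If $\bu$ and $\bv$ are settled, with weak limits $u$ and $v$, the \emph{profile} of $(\bu,\bv)$ is
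\[
(\alpha,a,\beta,b)=\big(\|u\|,\ \lim_k\|u_k-u\|,\ \|v\|,\ \lim_k\|v_k-v\|\big).
\]
Let $\Sigma(G)\subset\R^4$ be the set of profiles of settled pairs in $\cT(G)$, and put
\[
\Lambda_G(\mu,\nu)=\inf_{(\alpha,a,\beta,b)\in\Sigma(G)}\Big[(\beta-\mu\alpha)_+^q+(b-\nu a)_+^q\Big]^{1/q}.
\]

We first show that \eqref{op} is the only obstruction to carrying one sequence asymptotically onto another by a single operator. The proof uses the classical sliding hump method.

\begin{proposition}\label{interp}
Assume \eqref{H} and let $0\le\nu\le\mu$. Let $\bu$ in $X$ and $\bw$ in $Y$ be settled sequences whose profile satisfies $\beta\le\mu\alpha$ and $b\le\nu a$. Then for every $\eps>0$ there is $A\in\cL(X,Y)$ such that $\|A\|\le\mu+\eps$, $\|A\|_e\le\nu$, and $Au_k-w_k\to0$ along a subsequence.
\end{proposition}

\begin{proof}
Let $u$ and $w$ be the weak limits. If $u=0$, then $w=0$, and we put $I_0=J_0=\emptyset$ and $K=0$. Otherwise choose $u^*\in X^*$ with $\la u^*,u\ra=1$ and $\|u^*\|=1/\alpha$. Let $\delta=\eps\alpha/(1+2\mu)$, and choose finite sets $I_0,J_0$ with $\|u-P_{I_0}u\|\le\delta$ and $\|w-P_{J_0}w\|\le\delta$. The operator $Kx=\la u^*,P_{I_0}x\ra P_{J_0}w$ satisfies
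\[
\|Kx\|\le\mu\|P_{I_0}x\|,\qquad\|Ku-w\|\le(1+\mu)\delta .
\]

If $b=0$, put $B=0$. If $b>0$, then $a>0$, and we construct $B$ as follows. Suppose that finite sets $I_0,\dots,I_{n-1}$ and $J_0,\dots,J_{n-1}$ have been chosen. Since $u_k-u$ and $w_k-w$ tend to zero coordinatewise, there is an index $k_n$, larger than the previous ones, at which their restrictions to the unions of these sets have norms below $1/n$. Choose finite sets $I_n$ and $J_n$, disjoint from the previous ones, outside which $u_{k_n}-u$ and $w_{k_n}-w$ have norms below $2/n$. After relabeling and discarding finitely many terms, we obtain unit vectors $\xi_k$ supported in $I_k$ and $\eta_k$ supported in $J_k$, $k\ge1$, with
\[
u_k-u-a\xi_k\to0,\qquad w_k-w-b\eta_k\to0 .
\]
Let $\xi_k^*$ be the unit functional, supported in $I_k$, with $\la\xi_k^*,\xi_k\ra=1$, and set
\[
Bx=\frac ba\sum_{k\ge1}\la\xi_k^*,x\ra\,\eta_k .
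\]
The supports are disjoint and $p\le q$. Hence the series converges, $\|Bx\|\le\nu\|x-P_{I_0}x\|$, and
\[
\|(K+B)x\|^q\le\mu^q\sum_{k\ge0}\|P_{I_k}x\|^q\le\mu^q\|x\|^q .
\]
Thus, whether or not $b=0$, we have $\|K+B\|\le\mu$, $\|B\|\le\nu$ and $B(u_k-u)-(w_k-w)\to0$.

If $u=0$, take $A=B$. Otherwise the vector $d=w-(K+B)u$ has norm at most $(1+2\mu)\delta=\eps\alpha$, and we take $A=K+B+\la u^*,\cdot\ra d$. In both cases $\|A\|\le\mu+\eps$, $Au=w$, and $A-B$ has finite rank. Consequently $\|A\|_e\le\nu$ and $(A-B)(u_k-u)\to0$, which gives $Au_k-w_k\to0$.
\end{proof}

We can now state the main result. Nothing is assumed about $G$ beyond $0\in G(0)$.

\begin{theorem}\label{main}
Assume \eqref{H}. Let $G:X\tto Y$, $0\le\nu\le\mu$ and $c\ge0$. If $f$ is $(\mu,\nu)$-calm and $\clm h\le c<\Lambda_G(\mu,\nu)$, then $G+f+h$ is strongly subregular and
\[
\subreg(G+f+h)\le\frac1{\Lambda_G(\mu,\nu)-c}.
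\]
This estimate is the best possible for each $G$. Namely, for all $0\le\nu\le\mu$ and $c\ge0$,
\begin{equation}\label{best}
\inf\{\sigma(G+f+h)\mid f\text{ is $(\mu,\nu)$-calm},\ \clm h\le c\}=\big(\Lambda_G(\mu,\nu)-c\big)_+ ,
\end{equation}
and the infimum is the same if $f$ runs only over $A\in\cL(X,Y)$ with $\|A\|\le\mu$ and $\|A\|_e\le\nu$.
\end{theorem}

\begin{proof}
By Proposition~\ref{calm}, it suffices to prove the assertions about \eqref{best} with $h=0$ and $c=0$.

Let $f$ be $(\mu,\nu)$-calm and let $(\bu,\bz)\in\cT(G+f)$. Write $\bz=\bv+\bw$ as in the proof of Theorem~\ref{general}. Passing to a subsequence does not increase $|\bz|$, so we may suppose that $\bu$, $\bv$ and $\bz$ are settled. Let $(\alpha,a,\beta,b)$ be the profile of $(\bu,\bv)$. By \eqref{split} and \eqref{three},
\begin{equation}\label{low}
|\bz|^q=\omega(\bz)^q+\chi(\bz)^q\ge(\beta-\mu\alpha)_+^q+(b-\nu a)_+^q .
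\end{equation}
Hence $\sigma(G+f)\ge\Lambda_G(\mu,\nu)$.

For the opposite inequality, take a settled pair $(\bu,\bv)\in\cT(G)$ with weak limits $u,v$ and profile $(\alpha,a,\beta,b)$. If there is none, then $\Lambda_G(\mu,\nu)=+\infty$ and we are done. Choose $\theta_1,\theta_2\in[0,1]$ with $\theta_1\beta=\min\{\beta,\mu\alpha\}$ and $\theta_2b=\min\{b,\nu a\}$, and let
\[
w_k=-\theta_1v-\theta_2(v_k-v).
\]
The profile of $(\bu,\bw)$ is $(\alpha,a,\theta_1\beta,\theta_2b)$. Given $\eps>0$, let $A$ be the operator provided by Proposition~\ref{interp}, and put $A'=\mu(\mu+\eps)^{-1}A$. Then $\|A'\|\le\mu$, $\|A'\|_e\le\nu$ and $\|A-A'\|\le\eps$. Since $v_k+w_k=(1-\theta_1)v+(1-\theta_2)(v_k-v)$, relations \eqref{seq} and \eqref{split} give
\[
\sigma(G+A')\le|\bv+\bw|+\eps=\Big[(\beta-\mu\alpha)_+^q+(b-\nu a)_+^q\Big]^{1/q}+\eps .
\]
Taking the infimum over $\eps$ and over the profiles completes the proof.
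\end{proof}

By \eqref{best} and the proof of Theorem~\ref{general}, $\Lambda_G(\mu,\nu)\ge\Theta\ge\sigma(G)-\mu$. The same arguments locate the point at which strong subregularity is actually lost.

\begin{corollary}\label{radius}
Assume \eqref{H} and let $0\le\nu\le\mu$.
\begin{itemize}
\item[\rm(i)] If no profile in $\Sigma(G)$ satisfies both $\beta\le\mu\alpha$ and $b\le\nu a$, then $G+f$ is strongly subregular for every $(\mu,\nu)$-calm $f$.
\item[\rm(ii)] If some profile satisfies both inequalities, then for every $\eps>0$ there is $A\in\cL(X,Y)$ with $\|A\|\le\mu+\eps$ and $\|A\|_e\le\nu$ such that $G+A$ is not strongly subregular.
\end{itemize}
In particular,
\begin{equation}\label{radf}
\rad G=\inf_{(\alpha,a,\beta,b)\in\Sigma(G)}\max\Big\{\frac\beta\alpha,\ \frac ba\Big\}.
\end{equation}
\end{corollary}

\begin{proof}
If $\sigma(G+f)=0$, then some $(\bu,\bz)\in\cT(G+f)$ has $|\bz|=0$, and \eqref{low} produces a profile satisfying both inequalities. This proves (i). For (ii), apply Proposition~\ref{interp} with $\bw=-\bv$. Formula \eqref{radf} follows from (i) and (ii) with $\mu=\nu$.
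\end{proof}

For comparison, in Hilbert spaces $\sigma(G)$ is the infimum of $\sqrt{\beta^2+b^2}/\sqrt{\alpha^2+a^2}$ over $\Sigma(G)$. The difference arises because a linear operator acts separately on the weak limit of a sequence and on its weakly null part. In this respect \eqref{radf} resembles the reciprocal of Doyle's structured singular value with two blocks \cite{Doyle}, although no structure is imposed on $A$.

\begin{remark}
In \cite[Theorem 2.1]{CDK} the neighborhood in the subregularity estimate is preserved. Once $\mu>\sigma(G)$, the neighborhood must depend on the perturbation. Indeed, arbitrarily near the origin there is then $(x,y)\in\gph G$ with $\|y\|<\mu\|x\|$. An operator $A$ of rank at most one with $\|A\|\le\mu$ and $Ax=-y$ makes $x$ a zero of $G+A$.
\end{remark}

The next example shows that the gain over Theorem~\ref{old} is unbounded, even for bi-Lipschitz maps of a Hilbert space. We use the elementary formula
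\begin{equation}\label{matrix}
\left\|\begin{pmatrix}r&0\\ t&s\end{pmatrix}\right\|=\tfrac12\Big(\sqrt{(r+s)^2+t^2}+\sqrt{(r-s)^2+t^2}\Big).
\end{equation}

\begin{example}\label{spiral}
Let $X=Y=\ell_2$ with basis $e_0,e_1,\dots$, and write $x=x_0e_0+x'$ with $x'\perp e_0$. Put $s_j=1/j!$ and
\[
\gamma(t)=\sum_{j\ge1}\min\{(|t|-s_{j+1})_+,\ s_j-s_{j+1}\}\,e_j,\qquad t\in\R .
\]
The curve $\gamma$ is $1$-Lipschitz, its $j$th coordinate vanishes for $|t|\le s_{j+1}$, and $\|\gamma(s_k)-s_ke_k\|\le2s_{k+1}=o(s_k)$. Let $P$ be the metric projection onto $\{x\mid|x_j|\le s_{j+1}\text{ for all }j\ge1\}$. For $0<m\le M$ and $\lambda\ge0$ define
\[
G(x)=mx+(M-m)P(x)+\lambda\gamma(x_0),\qquad S=\begin{pmatrix}1/M&0\\ \lambda/(Mm)&1/m\end{pmatrix}.
\]

We claim that $\subreg G=\|S\|$. If $y=G(x)$, then
\begin{equation}\label{exa}
y_0=Mx_0,\qquad\|y'\|\ge m\|x'\|-\lambda|x_0| ,
\end{equation}
whence $\|x\|\le\|S\|\|y\|$. On the other hand, for $\xi\in\R$ and $x=s_k(e_0-\xi e_k)$ we have $G(x)/s_k=Me_0-(m\xi-\lambda)e_k+o(1)$ as $k\to\infty$. The matrix $S$ sends $(M,m\xi-\lambda)$ to $(1,\xi)$, and the multiples of the vectors $(M,m\xi-\lambda)$ are dense in $\R^2$. The claim follows.

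Now let $(\bu,\bv)\in\cT(G)$ be settled. As soon as $t_k\le s_{j+1}$, the $j$th coordinates of $v_k$ and $Mu_k$ agree. Thus $\beta=M\alpha$. If $\alpha=0$, then $a=1$ and $\la u_k,e_0\ra\to0$, so $b\ge m$ by \eqref{exa}. By Corollary~\ref{radius}(i), \emph{$G+f$ is strongly subregular for every $(\mu,\nu)$-calm $f$ with $\mu<M$ and $\nu<m$}, whatever the value of $\lambda$.

For $M=m=1$ the map $G$ has the Lipschitz inverse $y\mapsto y-\lambda\gamma(y_0)$, and $G(x)-x$ vanishes on $e_0^\perp$. Therefore
\[
\rad G=1,\qquad\text{while}\qquad\sigma(G)=\frac2{\lambda+\sqrt{\lambda^2+4}}\to0\quad\text{as }\lambda\to\infty .
\]
\end{example}

\section{Linear perturbations in Banach spaces}\label{banach}

We return to arbitrary Banach spaces. In the next two theorems a calm remainder can be added by means of Proposition~\ref{calm}. For compact perturbations no assumption on the spaces is needed. The rank-one construction adapts the finite-dimensional one in \cite{DLR,DR04}.

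\begin{theorem}\label{compact}
Let $G:X\tto Y$ and $\mu\ge0$. With $K$ running over the compact operators,
\begin{align*}
\inf_{\|K\|\le\mu}\sigma(G+K)&=\inf\big\{\limsup_k\|v_k-y\|\ \big|\ (\bu,\bv)\in\cT(G),\ \|y\|\le\mu\,\omega(\bu)\big\},\\
\inf\{\|K\|\mid\sigma(G+K)=0\}&=\inf\big\{\|y\|/\omega(\bu)\ \big|\ (\bu,\bv)\in\cT(G),\ v_k\to y\big\}.
\end{align*}
Both left-hand sides are unchanged if $K$ is required to have rank at most one.
\end{theorem}

\begin{proof}
Let $K$ be compact with $\sigma(G+K)<+\infty$, and take $(\bu,\bv)\in\cT(G)$ with $|\bv+K\bu|=\sigma(G+K)$. Passing to a subsequence, we may suppose that $Ku_k\to-y$. Then $\|y\|=\omega(K\bu)\le\|K\|\omega(\bu)$ and $\limsup_k\|v_k-y\|\le\sigma(G+K)$. This gives ``$\ge$'' in both formulas.

Conversely, let $(\bu,\bv)\in\cT(G)$, $\|y\|\le\mu\,\omega(\bu)$ and $\eps\in(0,1)$. If $y=0$, put $K=0$. Otherwise choose $x^*$ with $\|x^*\|\le1$ and a subsequence along which $\la x^*,u_k\ra\to\theta\ge(1-\eps)\omega(\bu)>0$, and put $K=-\theta^{-1}\la x^*,\cdot\ra y$. Then $\|K\|\le\mu/(1-\eps)$ and $Ku_k\to-y$ along the subsequence. Hence
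\[
\sigma\big(G+(1-\eps)K\big)\le\limsup_k\|v_k-y\|+\eps\|y\|,
\]
which proves the first formula. If $v_k\to y$, then $\sigma(G+K)=0$. Taking $\mu=\|y\|/\omega(\bu)$, when this number is finite, proves the second.
\end{proof}

When $\dim X<\infty$, the second formula says that $\rad G$ is the infimum of $\|v\|$ over $v\in DG(0|0)(u)$ and $\|u\|=1$, where $DG(0|0)$ is the graphical derivative. Thus the quantity $\|DG(0|0)^{-1}\|^+$, which in \cite[Theorem 5.1]{CDK} bounds $\subreg G$ from below, equals $1/\rad G$ for every $Y$.

For arbitrary bounded operators, a Helly-type duality gives an exact, though less explicit, bound. It covers every $X$ and, among others, every dual space $Y$. Denote by $\pi$ the projective norm on $X\otimes Y^*$: $\pi(z)$ is the infimum of $\sum\|x_i\|\|y_i^*\|$ over all representations $z=\sum x_i\otimes y_i^*$.

\begin{theorem}\label{dual}
Suppose that there is a projection of norm one from $Y^{**}$ onto $Y$. Then for every $G:X\tto Y$ and $\mu\ge0$,
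\[
\inf_{\|A\|\le\mu}\sigma(G+A)=\inf_{(\bu,\bv)\in\cT(G)}\ \sup_{\{y_k^*\}}\Big[\sum_k\la y_k^*,v_k\ra-\mu\,\pi\Big(\sum_ku_k\otimes y_k^*\Big)\Big],
\]
where $\{y_k^*\}$ runs over the finitely supported sequences in $Y^*$ with $\sum_k\|y_k^*\|\le1$.
\end{theorem}

\begin{proof}
Since $\cT(G)$ is closed under taking tails, $\sigma(G+A)$ is the infimum over $\cT(G)$ of
\[
\sup_k\|v_k+Au_k\|=\sup_{\{y_k^*\}}\sum_k\la y_k^*,v_k+Au_k\ra .
\]
Fix $(\bu,\bv)$ and take the infimum of this expression over $\|A\|\le\mu$. Composing with the projection shows that the result is the same if $A$ ranges over the ball of radius $\mu$ in $\cL(X,Y^{**})$. The latter space is the dual of $(X\otimes Y^*,\pi)$, so its ball is weak$^*$ compact. The sum is affine in $\{y_k^*\}$, and affine and weak$^*$ continuous in $A$. By the minimax theorem \cite{Fan}, the infimum and the supremum can be interchanged. Finally, the minimum of $\sum_k\la y_k^*,Au_k\ra$ over the ball is $-\mu\,\pi(\sum_ku_k\otimes y_k^*)$.
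\end{proof}

We can now measure, for each pair of spaces, how conservative Theorem~\ref{old} can be for linear perturbations. Let
\[
s(X)=\inf\{\omega(\bu)\mid\|u_k\|=1\text{ for all }k\}\in[0,1].
\]
Positivity of $s(X)$ is a quantitative form of the Schur property. See \cite{KS} for closely related constants.

\begin{theorem}\label{spaces}
The supremum of $\rad G/\sigma(G)$ over all $G:X\tto Y$ with closed graph and $0<\sigma(G)<+\infty$ equals $1/s(X)$ if $\dim Y<\infty$, and $+\infty$ otherwise. Hence $\rad G=\sigma(G)$ for all such $G$ if and only if $\dim Y<\infty$ and $s(X)=1$.
\end{theorem}

\begin{proof}
For sequences of unit vectors $\bu$ in $X$ and $\bv$ in $Y$, let $G_{\bu,\bv}$ have the closed graph $\{(0,0)\}\cup\{(u_k/k,v_k/k)\mid k\ge1\}$. Then $\sigma(G_{\bu,\bv})=1$, and $\sigma(G_{\bu,\bv}+A)=0$ exactly when $v_k+Au_k\to0$ along a subsequence.

If $\dim Y=\infty$, take $\bu$ constant and $\bv$ with no convergent subsequence. Then $\rad G_{\bu,\bv}=+\infty$.

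Let $\dim Y<\infty$. For constant $\bv$, \eqref{op} gives $\rad G_{\bu,\bv}\ge1/\omega(\bu)$, so the supremum is at least $1/s(X)$. For any admissible $G$, a pair attaining the infimum in \eqref{seq} has a subsequence with $v_k\to y$ and $\|y\|=\sigma(G)$. Theorem~\ref{compact} then gives $\rad G\le\sigma(G)/s(X)$.
\end{proof}

If $X$ contains a weakly null sequence of unit vectors, then $s(X)=0$, whereas $s(X)=1$ when $\dim X<\infty$. So for reflexive $X$ the classical formula for the linear radius holds for all such $G$ exactly when both spaces are finite-dimensional.

It also holds for $X=\ell_1$ and $\dim Y<\infty$. Indeed, a unit sequence in $\ell_1$ has a subsequence of the form $u+d_k+o(1)$, where the $d_k$ have disjoint finite supports and $\|u\|+\|d_k\|\to1$. For a finite set $E$, test it with the functional equal to the sign of $u$ on $E$, to the sign of $d_k$ on each support that misses $E$, and to zero elsewhere. This gives $\omega(\bu)\ge1-2\|u-P_Eu\|$, so $s(\ell_1)=1$.

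\section{Monotone mappings}\label{monotone}

For maximal monotone mappings the gain is bounded, and we can find its exact size. The following theorem can also be read as a converse of Theorem~\ref{old}, since it bounds the modulus in terms of stability under linear perturbations alone. We use Minty's theorem \cite{Minty}: a monotone mapping $N$ in a Hilbert space is maximal monotone if and only if $\mathrm{Id}+N$ is surjective, and then $(\mathrm{Id}+N)^{-1}$ is single-valued and nonexpansive.

\begin{theorem}\label{mono}
Let $H$ be a Hilbert space, let $G:H\tto H$ be maximal monotone with $0\in G(0)$, and let $0<m\le M$. Suppose that $G+A$ is strongly subregular for every $A\in\cL(H,H)$ with $\|A\|<M$ and $\|A\|_e<m$. Then
\begin{equation}\label{silver}
\subreg G\le\frac{M+m+\sqrt{M^2+6Mm+m^2}}{2Mm}.
\end{equation}
For all such $m$ and $M$, equality holds for some Lipschitz continuous $G:\ell_2\to\ell_2$ satisfying the assumptions. In particular, every maximal monotone $G$ with $0\in G(0)$ satisfies
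\begin{equation}\label{silver2}
\sigma(G)\le\rad G\le(1+\sqrt2)\,\sigma(G),
\end{equation}
and $\rad G/\sigma(G)$ takes every value in $[1,1+\sqrt2]$ on $\ell_2$.
\end{theorem}

\begin{proof}
We may suppose that $\sigma(G)<+\infty$. Fix $(\bu,\bv)\in\cT(G)$ with $|\bv|=\sigma(G)$ and scales $t_k$. Let $\theta\in(0,1)$, $\mu=\theta M$ and $\nu=\theta m$. By Corollary~\ref{radius}(ii), no profile in $\Sigma(G)$ satisfies both $\beta\le\mu\alpha$ and $b\le\nu a$.

\smallskip
First, we pass to a limit of the rescaled graphs. Fix a free ultrafilter $\mathcal U$ on the positive integers, and let $\widehat H$ be the ultrapower of $H$ \cite{Hein}. This is the Hilbert space of classes $[p_k]$ of bounded sequences, with inner product $\lim_{\mathcal U}\la p_k,q_k\ra$. Write $\widehat H=E_1\oplus E_2$, where $E_1$ is the copy of $H$ formed by the constant sequences and $E_2=E_1^\perp$. Subscripts $1$ and $2$ will denote components in this decomposition. For $x=[p_k]$, the component $x_1$ is the weak limit of $p_k$ along $\mathcal U$, and $\|x_2\|=\lim_{\mathcal U}\|p_k-x_1\|$. Put
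\[
N=\big\{([p_k],[q_k])\ \big|\ \{p_k\},\{q_k\}\text{ bounded},\ t_kq_k\in G(t_kp_k)\text{ for all }k\big\}.
\]
The set $N$ is monotone. Given $[z_k]\in\widehat H$, the vectors $p_k=t_k^{-1}(\mathrm{Id}+G)^{-1}(t_kz_k)$ satisfy $\|p_k\|\le\|z_k\|$, and $([p_k],[z_k-p_k])\in N$. Hence $N$ is maximal monotone.

Let $(x,y)=([p_k],[q_k])\in N$ with $x\ne0$. The closed span of all $p_k$ and $q_k$ is separable. A diagonal argument therefore gives a subsequence along which
\[
p_k\wto x_1,\quad q_k\wto y_1,\quad\|p_k-x_1\|\to\|x_2\|,\quad\|q_k-y_1\|\to\|y_2\| .
\]
Dividing by $\|p_k\|\to\|x\|$, we see that $\|x\|^{-1}(\|x_1\|,\|x_2\|,\|y_1\|,\|y_2\|)\in\Sigma(G)$. Thus $\|y_1\|>\mu\|x_1\|$ or $\|y_2\|>\nu\|x_2\|$. Let $Dx=\sqrt\mu\,x_1+\sqrt\nu\,x_2$. The set $\widetilde N=\{(Dx,D^{-1}y)\mid(x,y)\in N\}$ is maximal monotone, and
\begin{equation}\label{alt}
(\xi,\eta)\in\widetilde N,\ \xi\ne0\quad\Longrightarrow\quad\|\xi_1\|<\|\eta_1\|\ \text{ or }\ \|\xi_2\|<\|\eta_2\| .
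\end{equation}

\smallskip
Second, we show that
\begin{equation}\label{key}
\|\xi_2\|\le\|\eta_2\|+\|\xi_1+\eta_1\|\quad\text{for all }(\xi,\eta)\in\widetilde N .
\end{equation}
We may suppose that $\tau=(\|\xi_2\|-\|\eta_2\|)/2$ is positive. Let $e=\xi_2/\|\xi_2\|$, $\eps\in(0,1)$ and $Lx=x_1+\eps x_2$. Minty's theorem, applied to $L^{-1/2}\widetilde NL^{-1/2}$, shows that $L+\widetilde N$ is surjective. Hence there is $(\xi',\eta')\in\widetilde N$ with
\[
\xi_1'+\eta_1'=0,\qquad\eps\xi_2'+\eta_2'=\eta_2+\tau e .
\]
Since $\|\xi_1'\|=\|\eta_1'\|$, \eqref{alt} gives $\|\xi_2'\|\le\|\eta_2'\|$, and this is also true if $\xi'=0$. Therefore
\[
\|\xi_2'\|\le r_\eps:=\frac{\|\eta_2\|+\tau}{1-\eps}.
\]
The vectors $\xi_1-\xi_1'$ and $\eta_1-\eta_1'$ have the sum $\xi_1+\eta_1$, so their inner product is at most $\|\xi_1+\eta_1\|^2/4$. By monotonicity,
\begin{align*}
0&\le\la\xi_1-\xi_1',\eta_1-\eta_1'\ra+\la\xi_2-\xi_2',\eps\xi_2'-\tau e\ra\\
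&\le\tfrac14\|\xi_1+\eta_1\|^2+\eps r_\eps\|\xi_2\|-\tau\|\xi_2\|+\tau r_\eps .
\end{align*}
As $\eps\downarrow0$, the last expression tends to $\frac14\|\xi_1+\eta_1\|^2-\tau^2$. This proves \eqref{key}. Since \eqref{alt} is symmetric in the two indices, \eqref{key} also holds with the indices interchanged.

\smallskip
Third, we derive the estimate. Take $x=[u_k]$, $y=[v_k]$ and $(\xi,\eta)=(Dx,D^{-1}y)$, so that $\|x\|=1$ and $\|y\|\le\sigma(G)$. In the first case of \eqref{alt}, inequality \eqref{key} gives $\|\xi_2\|\le2\|\eta_1\|+\|\eta_2\|$. Then, componentwise,
\[
\begin{pmatrix}\|x_1\|\\ \|x_2\|\end{pmatrix}\le\frac1\theta\,S_0\begin{pmatrix}\|y_1\|\\ \|y_2\|\end{pmatrix},
\qquad S_0=\begin{pmatrix}1/M&0\\ 2/\sqrt{Mm}&1/m\end{pmatrix}.
\]
In the second case the same holds with the transpose of $S_0$. In either case $\theta\le\|S_0\|\sigma(G)$. Letting $\theta\uparrow1$ and using \eqref{matrix}, we obtain \eqref{silver}. Taking for $M=m$ any positive real number not exceeding $\rad G$ gives the second inequality in \eqref{silver2}. The first follows from Theorem~\ref{old}.

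\smallskip
It remains to prove sharpness. For the function $G$ in Example~\ref{spiral} and $x,d\in\ell_2$, in the notation of that example,
\[
\la G(x+d)-G(x),d\ra\ge Md_0^2+m\|d'\|^2-\lambda|d_0|\|d'\| .
\]
So $G$ is monotone when $\lambda\le2\sqrt{Mm}$. It is then maximal monotone, being continuous and defined everywhere. The example shows that $G$ satisfies the stability assumption. For $\lambda=2\sqrt{Mm}$ we have $S=S_0$, and equality holds in \eqref{silver}. Finally, for $M=m=1$ the ratio $\rad G/\sigma(G)=(\lambda+\sqrt{\lambda^2+4})/2$ runs through $[1,1+\sqrt2]$ as $\lambda$ runs through $[0,2]$.
\end{proof}

\section{Applications}\label{appl}

\subsection{Superposition operators}

Let $\varphi:\R\to\R$ be continuous, with $|\varphi(t)|\le C|t|$ for some $C$ and all $t$. Suppose that
\[
m:=\inf_{t\ne0}|\varphi(t)/t|>0\qquad\text{and}\qquad M:=\varphi'(0)>0 ,
\]
so that $m\le M$. Consider $G(x)=\varphi\circ x$ in $L^2(0,1)$. Testing with multiples of indicators of small sets shows that $\sigma(G)=m$. Theorem~\ref{old} therefore admits only perturbations with calmness constant below $m$, however large $M$ is.

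\begin{theorem}
For this mapping, $\Lambda_G(\mu,\nu)=\min\{M-\mu,\,m-\nu\}$ whenever $0\le\nu\le\mu<M$ and $\nu<m$. In particular, for every compact linear operator $K$ with $\|K\|<M$,
\[
\subreg(G+K)\le\frac1{\min\{M-\|K\|,\,m\}} .
\]
\end{theorem}

\begin{proof}
Let $(\bu,\bv)\in\cT(G)$ be settled, with scales $t_k$ and weak limits $u,v$. The set $E_k=\{|u_k|>t_k^{-1/2}\}$ has measure at most $t_k$. On its complement $E_k^c$ we have $|t_ku_k|\le t_k^{1/2}$, so $\|1_{E_k^c}(v_k-Mu_k)\|\to0$. A bounded sequence supported in the sets $E_k$ is weakly null. Hence $v=Mu$ and $\beta=M\alpha$. Since $\|1_{E_k}u\|\to0$ and $|v_k|\ge m|u_k|$ pointwise,
\[
\|v_k-v\|^2=M^2\|1_{E_k^c}(u_k-u)\|^2+\|1_{E_k}v_k\|^2+o(1)\ge m^2\|u_k-u\|^2+o(1).
\]
Thus $b\ge ma$. As $\alpha^2+a^2=1$, we get $\Lambda_G(\mu,\nu)\ge\min\{M-\mu,m-\nu\}$.

The constant functions $x_k=1/k$ produce the profile $(1,0,M,0)$. For $t\ne0$, the functions $x_k=t1_{(0,1/k)}$ produce the profile $(0,1,0,|\varphi(t)/t|)$. These give the opposite inequality. The last assertion is Theorem~\ref{main} with $\mu=\|K\|$ and $\nu=c=0$.
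\end{proof}

For instance, adding an integral operator with a square integrable kernel and norm at most $M-m$ does not increase the modulus at all.

\subsection{Linear radii of metric regularity and strong regularity}

Proposition~\ref{interp} can also be applied to adjoint operators. Let $G:X\tto Y$ have closed graph. Recall that $G$ is \emph{metrically regular} when $d(x,G^{-1}(y))\le\kappa\,d(y,G(x))$ for some $\kappa$ and all $(x,y)$ near $(0,0)$. The infimum of such $\kappa$ is $\reg G$. The mapping is \emph{strongly regular} when, in addition, $G^{-1}$ has a single-valued localization around $0$ for $0$.

Let $\widehat D^*G(x|y)$ denote the Fr\'echet coderivative. In Asplund spaces the coderivative criterion states that
\begin{equation}\label{cod}
\frac1{\reg G}=\sup_{\delta>0}\ \inf\big\{\|x^*\|\ \big|\ x^*\in\widehat D^*G(x|y)(y^*),\ \|y^*\|=1,\ (x,y)\in\gph G,\ \|x\|+\|y\|<\delta\big\},
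\end{equation}
see \cite[Section 4.1]{M06} or \cite[Section 2]{GK1}. Let $\cT^*(G)$ consist of the pairs of bounded sequences $(\{y_k^*\},\{x_k^*\})$ such that $\|y_k^*\|=1$ and $x_k^*\in\widehat D^*G(x_k|y_k)(y_k^*)$ for some $(x_k,y_k)\to(0,0)$ in $\gph G$. Under \eqref{H}, let $\Sigma^*(G)$ be the set of profiles of the settled pairs in $\cT^*(G)$.

\begin{theorem}
Assume \eqref{H}, and let $G:X\tto Y$ have closed graph with $0\in G(0)$. Then
\[
\inf\{\|A\|\mid A\in\cL(X,Y),\ G+A\text{ is not metrically regular}\}=\inf_{(\alpha,a,\beta,b)\in\Sigma^*(G)}\max\Big\{\frac\beta\alpha,\ \frac ba\Big\}.
\]
If $G$ is strongly regular, the same formula holds with ``strongly regular'' in place of ``metrically regular''.
\end{theorem}

\begin{proof}
Denote the right-hand side by $r$. We have
\[
\widehat D^*(G+A)(x|y+Ax)(y^*)=\widehat D^*G(x|y)(y^*)+A^*y^* .
\]
By \eqref{cod}, $G+A$ fails to be metrically regular exactly when $x_k^*+A^*y_k^*\to0$ for some pair in $\cT^*(G)$. In that case \eqref{op} and \eqref{split}, applied to a settled subsequence, give $\beta\le\|A\|\alpha$ and $b\le\|A\|a$. Thus $\|A\|\ge r$.

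Conversely, $Y^*=\ell_{q'}(J)$ and $X^*=\ell_{p'}(I)$, where the conjugate exponents satisfy $q'\le p'$. For any real $\mu>r$, Proposition~\ref{interp} yields $T\in\cL(Y^*,X^*)$ with $\|T\|\le\mu$ and $x_k^*+Ty_k^*\to0$ for some pair in $\cT^*(G)$. By reflexivity, $T=A^*$ for some $A\in\cL(X,Y)$. This proves the first assertion.

Now let $G$ be strongly regular. Since strong regularity implies metric regularity, it remains to show that $G+A$ is strongly regular whenever $\|A\|<r$. The function $\varrho(t)=1/\reg(G+tA)$ is positive on $[0,1]$. By \eqref{cod}, $\varrho(t')\ge\varrho(t)-|t-t'|\|A\|$, so $\varrho$ is lower semicontinuous and bounded below on $[0,1]$ by some $\delta>0$. Robinson's theorem, in the form given in \cite{DR04}, says that $F+B$ is strongly regular if $F$ is strongly regular, $B\in\cL(X,Y)$ and $\|B\|\reg F<1$. Applying it finitely many times, with steps satisfying $|t-t'|\|A\|<\delta$, carries strong regularity from $t=0$ to $t=1$.
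\end{proof}

\end{document}
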